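# Bounding the worst-case noise amplification in recovering games from perturbed equilibria and their payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately an $m\times m$ game can be recovered by an observer who sees correlated equilibria of perturbed copies of the game, together with their expected payoffs, and who knows a bound $\delta$ on the perturbations. Ziani, Chandrasekaran, and Ligett bound the error by $\delta$ times a condition number of the observations. We ask how large this factor must be when the observations are the best possible. Consider games that are identifiable without noise and have integer payoffs in $[-B,B]$, for a fixed $B\ge20$. We show that the worst-case factor, as $\delta\to0$, is $m^{(1/2+o(1))m^2}$. The lower bound holds for every estimator, any number of observations, every equilibrium selection rule, and all perturbations of size at most $\delta/2$. The same construction shows that an outcome of such a game can be possible in correlated equilibrium, yet never have probability above $m^{-(1/2+o(1))m^2}$. The exponent is again optimal.

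## 1 Introduction

This paper is about the limits of inferring payoffs from equilibrium play. We work in the *partial payoff information* model of Ziani, Chandrasekaran, and Ligett [14]. An unknown game is perturbed several times, and an observer sees a correlated equilibrium of each perturbed game, along with each player's expected payoff. It is shown in [14] that if $m^2$ observed equilibria form the rows of an invertible matrix $E$, then perturbations of size $\delta$ cause an error of at most $2\Vert E^{-1}\Vert_\infty\delta$.

This guarantee leaves open whether a large error is due to the observations or to the game. The tightness example in [14] observes the all-zero game through four nearly identical equilibria, but the same game has other equilibria for which $E$ is the identity. One might hope that every identifiable game with small integer payoffs admits reasonably informative observations. One might also hope that, when $E$ is ill-conditioned, the incentive constraints supply the missing information.

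We show that both hopes fail, and we determine by how much, up to a lower-order term in the exponent.

### 1.1 Summary of results

We call a game *identifiable* if it can be recovered exactly from some noiseless observations. Its *noise amplification* is the ratio, for small $\delta$, between the diameter of the set of consistent games and $\delta$. The ratio is taken for the most informative observations generated by perturbations of size at most $\delta/2$ (Section 2.3).

Our main result, Theorem 1, concerns identifiable $m\times m$ games with integer payoffs in $[-B,B]$, for fixed $B\ge20$. Their largest noise amplification lies between
$$\Big(\frac{cm}{\log m}\Big)^{m^2/2}\qquad\text{and}\qquad 10m^3\,(4B^2m)^{m^2/2},$$
where $c>0$ is an absolute constant and $m$ is large. The upper bound (Section 3) combines the guarantee of [14] with Hadamard's inequality. Our main contribution is the construction that matches it (Section 4).

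The ambiguity in our construction is strategically relevant, and it persists at moderate noise levels. We give two games that differ in a single payoff. In the first, this payoff is the lowest in the game. In the second it is the highest, and its outcome is a strict Nash equilibrium that Pareto dominates every other outcome. For every $\delta$ between $m^{-(1/2-o(1))m^2}$ and $1/10$, all data generated from the first game by perturbations of size at most $\delta/2$ are consistent with the second. An explicit $30\times30$ instance has this property for all $\delta\in[10^{-88},10^{-1}]$.

Section 5 extends the bounds to the sum-of-squares distance. It also determines the exponent of the smallest positive probability at a vertex of the correlated equilibrium polytope.

These are worst-case statements; random win–lose games have amplification $O(m)$ with high probability (Remark 1). We have not optimized the constant $20$, and we do not know whether the lower bound holds for payoffs in $\{0,1\}$.

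### 1.2 Related work

Sharp sets of games consistent with observed play are studied by Beresteanu, Molchanov, and Molinari [3], and, for succinct games, by Kuleshov and Schrijvers [8]. Barbara et al. [2] give minimax rates for estimating the set of payoffs compatible with a Nash equilibrium from sampled actions. Their lower bounds come from sampling error. Our observer sees every distribution exactly, and the question is the size of the consistent set itself.

Myerson [9] calls a game *elementary* if some correlated equilibrium satisfies all incentive constraints strictly. Viossat [13] characterizes the games whose correlated equilibrium polytope has full dimension; see [4, 5] for recent work on this dimension. Our construction shows how thin a full-dimensional polytope can be. Other measures of the complexity of correlated equilibria include the number of extreme points [12] and the support size of approximate equilibria [11].

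The closest work technically is that of Hansen, Ibsen-Jensen, Podolskii, and Tsigaridas [6]. They show that optimal strategies of $m\times m$ zero-sum games with payoffs in $\{-1,0,1\}$ can require probabilities as small as $m^{-(1/2+o(1))m}$, and never smaller. They use the ill-conditioned matrices of Alon and Vũ [1], which build on work of Håstad [7]. We use the same matrices, and the same idea of switching signs of rows and columns. Three further difficulties arise here:

- One ill-conditioned matrix gives an exponent of order $m$. We need an exponent of order $m^2$ from a game that has only $2m^2$ payoffs, so the same payoffs must be reused by many incentive constraints.
- The bound must hold in every correlated equilibrium of every nearby game.
- The game must remain identifiable.

Our chain of increasingly rare actions, each a reply to the previous one, is reminiscent of Rubinstein's electronic mail game [10]. To our knowledge, no lower bound with an exponent of order $m^2$ was previously known, either for recovery or for equilibrium probabilities.

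## 2 Model and setting

### 2.1 Players' behavior

A game $G=(G_1,G_2)$ is a pair of $m\times m$ payoff matrices, which we also view as vectors in $\mathbb R^{m^2}$. We write $\Vert G\Vert_\infty$ for the largest absolute value of a payoff.

For two actions $i,i'$ of player 1, the *incentive vector* $w\in\mathbb R^{m^2}$ has entries $w(i,j)=G_1(i,j)-G_1(i',j)$ in row $i$, and is zero elsewhere. Incentive vectors of player 2 are defined symmetrically. There are fewer than $2m^2$ nonzero incentive vectors.

**Definition 1.** A distribution $e$ on action profiles is a *correlated equilibrium* of $G$ if $w\cdot e\ge0$ for every incentive vector $w$. We denote the polytope of correlated equilibria by $CE(G)$.

### 2.2 Observation model

A *data set* is generated by perturbed games $G^1,\dots,G^l$. For each $k$, the observer sees some $e^k\in CE(G^k)$ and the payoffs $v_p^k=e^k\cdot G_p^k$ for $p=1,2$. The data set is *unperturbed* if every $G^k$ equals $G$. As in [14], perturbations are measured by
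$$d_\infty(G^1,\dots,G^l|G)=\max_k\Vert G^k-G\Vert_\infty\qquad\text{or}\qquad d_2(G^1,\dots,G^l|G)=\sum_{k,p}\Vert G_p^k-G_p\Vert_2^2 .$$

### 2.3 Consistent games and noise amplification

**Definition 2** ([14]). A game $H$ is *$\delta$-consistent* with a data set if there are games $H^1,\dots,H^l$ such that $e^k\in CE(H^k)$ and $e^k\cdot H_p^k=v_p^k$ for all $k,p$, and $d(H^1,\dots,H^l|H)\le\delta$. We write $S_\infty(\delta)$ and $S_2(\delta)$ for the sets of such games under $d_\infty$ and $d_2$, and $D(S)$ for the diameter of $S$ in $\Vert\cdot\Vert_\infty$.

Any two consistent games could have produced the data. Every estimator therefore errs by at least half their distance on one of them.

**Definition 3.** A game $G$ is *identifiable* if $S_\infty(0)=\{G\}$ for some unperturbed data set. Its *noise amplification* is
$$\kappa(G)=\limsup_{\delta\to0}\ \frac1\delta\,\inf D(S_\infty(\delta)),$$
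where the infimum is over all finite data sets generated with $d_\infty(G^1,\dots,G^l|G)\le\delta/2$.

The infimum lets the observer choose the number of observations, the perturbations, and the equilibria. Some slack between the true perturbations and the bound $\delta$ is needed. Otherwise, observing the same equilibrium with all payoffs shifted by $+\delta$ and by $-\delta$ would remove the noise entirely.

Logarithms are in base 2.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $B\ge20$ and all sufficiently large $m$,*
$$\Big(\frac{cm}{\log m}\Big)^{m^2/2}\ \le\ \max_G\kappa(G)\ \le\ 10m^3(4B^2m)^{m^2/2},$$
*where $G$ ranges over identifiable $m\times m$ games with integer payoffs in $[-B,B]$. For fixed $B$, both sides are $m^{(1/2+o(1))m^2}$.*

## 3 Recovery from the best observations: how large can the error be?

We first show that one equilibrium with slack in its incentive constraints yields a full set of informative observations. For the matrix $E^{-1}$, the notation $\Vert\cdot\Vert_\infty$ denotes the induced norm.

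**Lemma 1.** *Let $\Vert G\Vert_\infty\le B$. Suppose $\bar e\in CE(G)$ satisfies $w\cdot\bar e\ge\sigma>0$ for every nonzero incentive vector $w$. Then there are $m^2$ correlated equilibria forming the rows of an invertible matrix $E$ with $\Vert E^{-1}\Vert_\infty\le1+4B/\sigma$. Observing them unperturbed gives $D(S_\infty(\delta))\le2\Vert E^{-1}\Vert_\infty\delta$ for every $\delta\ge0$.*

*Proof.* Let $\eta=\sigma/(\sigma+2B)$. For each profile $a$, let $e^a=(1-\eta)\bar e+\eta\mathbf 1_a$, where $\mathbf 1_a$ is the point mass at $a$. For every nonzero incentive vector, $w\cdot e^a\ge(1-\eta)\sigma-2B\eta=0$. Hence $e^a\in CE(G)$.

Let $P$ be the matrix all of whose rows equal $\bar e$. Then $E=\eta I+(1-\eta)P$ and $P^2=P$, so $E^{-1}=\eta^{-1}(I-(1-\eta)P)$. Its norm is at most $(2-\eta)/\eta=1+4B/\sigma$.

The last claim follows as in [14, Lemma 3]. A consistent game $H$ satisfies $|e^a\cdot(H_p-G_p)|\le\delta$ for all $a$ and $p$, and so $\Vert H-G\Vert_\infty\le\Vert E^{-1}\Vert_\infty\delta$. ∎

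The next lemma shows that the linear independence assumption of [14] can be met for every identifiable game. The equivalence of (b) and (c) is essentially in [13].

**Lemma 2.** *The following are equivalent:*

- (a) *$G$ is identifiable.*
- (b) *Every nonzero incentive vector $w$ has $w\cdot e>0$ for some $e\in CE(G)$.*
- (c) *$CE(G)$ spans $\mathbb R^{m^2}$.*

*Proof.* Under (b), an average of the equilibria in (b) satisfies the hypothesis of Lemma 1, which gives (c). Under (c), the expected payoffs of $m^2$ independent equilibria determine $G$, which gives (a).

Suppose that (b) fails, say for the actions $i,i'$ of player 1. Let $H\ne G$ be obtained by overwriting row $i$ of $G_1$ with row $i'$, and take any $e\in CE(G)$. The constraint for $(i,i')$ is tight at $e$, so the payoff from obeying each recommendation is the same in $H$ as in $G$. Every deviation payoff available in $H$ was available in $G$. Thus $e\in CE(H)$, with the same expected payoffs. So $H$ is $0$-consistent with every unperturbed data set, and (a) fails. ∎

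**Lemma 3.** *Let $G$ have integer payoffs in $[-B,B]$, with $B\ge1$. The coordinates of each vertex of $CE(G)$ have a common denominator of at most $\Delta=m(2B\sqrt m)^{m^2-1}$.*

*Proof.* A vertex is the unique solution of $\mathbf 1\cdot e=1$ together with $m^2-1$ tight incentive or nonnegativity constraints. The first equation has a coefficient vector of Euclidean norm $m$. Each of the others has an integer coefficient vector of norm at most $2B\sqrt m$. Apply Cramer's rule and Hadamard's inequality. ∎

**Theorem 2.** *Let $G$ be identifiable, with integer payoffs in $[-B,B]$ and $B\ge1$. There are $m^2$ correlated equilibria with $2\Vert E^{-1}\Vert_\infty\le10m^3(4B^2m)^{m^2/2}$. In particular, $\kappa(G)\le10m^3(4B^2m)^{m^2/2}$.*

*Proof.* By Lemmas 2 and 3, each nonzero incentive vector $w$ has $w\cdot e\ge1/\Delta$ at some vertex $e$. The average of these vertices satisfies the hypothesis of Lemma 1 with $\sigma=1/(2m^2\Delta)$. (If there is no nonzero incentive vector, any distribution does.) Hence
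$$2\Vert E^{-1}\Vert_\infty\le2+16Bm^2\Delta=2+8m^{5/2}(4B^2m)^{m^2/2}.\qquad∎$$

**Remark 1.** Random games behave much better. Let all payoffs be independent and uniform in $\{0,1\}$, and let $\bar e$ be uniform on the profiles where both players get $1$. For distinct actions $i,i'$, the number of $j$ with $G_1(i,j)=G_2(i,j)=1$ and $G_1(i',j)=0$ is binomial with parameters $m$ and $1/8$. The same holds for player 2. By Hoeffding's inequality, all these counts are at least $m/16$ with probability at least $1-2m^2\exp(-m/128)$. In that event Lemma 1 applies with $\sigma=1/(16m)$, so $\kappa(G)\le2+128m$.

## 4 An identifiable game that is hard to recover

We build a game whose actions form a chain that alternates between the players. In any equilibrium, a player who is told to play action $s$ must be fairly sure that the opponent plays $s-1$, and must consider $s+1$ extremely unlikely. The ratio between these two probabilities is controlled by many copies of one ill-conditioned $n\times n$ matrix.

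Each copy contributes a factor of about $n^{n/2}$. There are about $2m$ actions, and they face about $m/(2n)$ copies each on average. The total is about $n^{m^2/2}$, and we will take $n$ close to $m/\log m$.

### 4.1 An ill-conditioned building block

**Definition 4.** For $n\ge2$ and $M\ge2$, an *$(n,M)$-block* is a matrix $A\in\{-1,0,1\}^{n\times n}$ such that:

1. $Ax^*=\mathbf 1$ for some $x^*\ge0$;
2. $\min_i(Ax)_i\le\frac1M\sum_jx_j$ for every $x\ge0$.

**Lemma 4.** *For all sufficiently large $n$, there is an $(n,M)$-block with $M=(n/64)^{n/2}$.*

*Proof.* See Appendix A. ∎

### 4.2 The game

Fix an $(n,M)$-block $A$ and an integer $m\ge4n+3$. Set
$$N=2m-2,\qquad T=2m-8n-5,\qquad\rho=M^{-T^2/(4n)} .$$

**Actions.** There are *numbered* actions $1,\dots,N$. The odd ones belong to player 1 and the even ones to player 2. Each player $p$ also has a *safe* action $z_p$, and so has $m$ actions in total. We call $1$, $N-1$, and $N$ the *end* actions, and $2,\dots,N-2$ the *regular* actions.

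The *level* of a numbered action $s$ is $\lambda(s)=\lceil s/(2n)\rceil$, and its *position* is $\pi(s)=\lceil s/2\rceil-n(\lambda(s)-1)$. Every level, except possibly the last, contains one action of each player in each position $1,\dots,n$.

**Payoffs.** We write $u(s,t)$ for the payoff to the owner of $s$ when the opponent plays $t$, and $z$ for the opponent's safe action.

- A safe action pays $9$ against everything.
- The end actions have $u(1,2)=u(N-1,N-2)=u(N,N-1)=11$. All their other payoffs are $-20$.
- A regular action $s$ has $u(s,z)=-1$ if $\lambda(s)\le2$, and $u(s,z)=0$ otherwise. Against a numbered action $t$,
$$u(s,t)=\begin{cases}10&\text{if }t=s-1\text{ or }\lambda(t)\ge\lambda(s)+2,\\ 1&\text{if }t\ne s-1\text{ and }|\lambda(t)-\lambda(s)|\le1,\\ -A_{\pi(s),\pi(t)}&\text{if }\lambda(t)=\lambda(s)-2,\\ 0&\text{if }\lambda(t)\le\lambda(s)-3.\end{cases}$$

From now on, $G$ denotes this game. Let $J$ be the game in which player 1 gets $1$ at the profile $(N-1,N)$ and all other payoffs are $0$. We will compare $G$ with $G+\tau J$ for $0\le\tau\le31$.

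In $G$, player 1 gets $-20$ at $(N-1,N)$. In $G+31J$, this profile is a strict Nash equilibrium, and it is the only profile at which both players get the highest payoff, $11$.

The next lemma records what a regular action gains over a much earlier one.

**Lemma 5.** *Let $s,s'$ be regular actions of the same player, with $h=\lambda(s')\le\lambda(s-1)-2$. Let $g(t)=u(s,t)-u(s',t)$. Then $g(s-1)=0$ and $g(s+1)=-9$. If $h\le2$, then $g(z)=1$. If $h\ge3$, then $g(z)=0$ and*
$$\begin{array}{ll}g(t)=0&\text{if }\lambda(t)\le h-3,\\ g(t)=A_{\pi(s'),\pi(t)}&\text{if }\lambda(t)=h-2,\\ g(t)\le-1&\text{if }\lambda(t)=h-1,\\ g(t)\le0&\text{if }\lambda(t)\ge h.\end{array}$$

*Proof.* The actions $s-1$, $s$, and $s+1$ have level at least $h+2$. Hence $u(s',s-1)=u(s',s+1)=10$, while $u(s,s-1)=10$ and $u(s,s+1)=1$. Also $u(s,z)=0$, which gives the values of $g(z)$.

If $\lambda(t)\le h-1$, then $u(s,t)=0$, and the first three lines follow from the definition of $u(s',t)$. If $\lambda(t)\in\{h,h+1\}$, then $t\neq s-1$ and $u(s,t)\le1\le u(s',t)$. If $\lambda(t)\ge h+2$, then $u(s,t)\le10=u(s',t)$. ∎

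**Lemma 6.** *Some correlated equilibrium of $G$ satisfies all incentive constraints between distinct actions strictly. Hence $G$ is identifiable.*

*Proof.* See Appendix B. ∎

### 4.3 How often can the last actions be played?

Throughout this subsection, $\tilde G$ is any game with $\Vert\tilde G-G\Vert_\infty\le\varepsilon\le1/20$, and $e$ is any correlated equilibrium of $\tilde G$. We write $e(s,t)=e(t,s)$ for the probability that $s$ and $t$ are played together, and $\mu(s)=\sum_te(s,t)$. For actions $s,s'$ of the same player, the incentive constraints of $\tilde G$ give
$$\sum_te(s,t)\big(u(s,t)-u(s',t)\big)\ge-2\varepsilon\mu(s).\tag{1}$$

We first use the safe actions to force a chain structure on $e$.

**Lemma 7.** *For $2\le s\le N$ we have $e(s,s-1)\ge\frac34\mu(s)$. For $2\le s\le N-1$ we have*
$$\mu(s+1)\le\tfrac43\,e(s,s+1)\le\tfrac16\,\mu(s).$$

*Proof.* Let $L(s)$ be the sum of $e(s,t)$ over the actions $t$ with $u(s,t)\le1$. Apply (1) with $s'$ the safe action.

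- For regular $s$, this gives $(\mu(s)-L(s))-8L(s)\ge-\mu(s)/10$.
- For $s\in\{N-1,N\}$, it gives $2(\mu(s)-L(s))-29L(s)\ge-\mu(s)/10$.

In both cases $L(s)\le\mu(s)/8$. Every $t$ with $u(s,t)>1$ is either $s-1$ or a numbered action $t\ge s+2$. In particular, $e(s,s+1)\le\mu(s)/8$ for $s<N$.

We now use downward induction on $s$. For $s=N$, we have $e(N,N-1)\ge\frac78\mu(N)$. For $s<N$, the induction hypothesis gives $\mu(s+1)\le\frac43e(s,s+1)\le\mu(s)/6$. It also gives the same decay at every later step, so $\sum_{t\ge s+2}\mu(t)\le\mu(s)/30$. Therefore
$$e(s,s-1)\ge\Big(1-\frac18-\frac1{30}\Big)\mu(s)\ge\frac34\mu(s).\qquad∎$$

We next use the blocks to make the decay much faster.

**Lemma 8.** $\mu(N-1)\le\rho+4^{-m}\varepsilon$.

*Proof.* Let $s=8n+1+i$ with $1\le i\le T$. Then $s\le N-2$, so $s$ is regular. Put $r_i=\lambda(s-1)-4=\lceil i/(2n)\rceil$. Let $x^j\in\mathbb R^n$ list the probabilities $e(s,t)$ for the opponent's actions $t$ of level $j$, ordered by position, and let $X_j$ be their sum.

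Fix $1\le j\le r_i$. Apply (1) to the $n$ actions $s'$ of level $h=j+2$ that belong to the owner of $s$. They are regular and satisfy $3\le h\le\lambda(s-1)-2$. By Lemma 5,
$$Ax^j\ge\big(X_{j+1}+9e(s,s+1)-2\varepsilon\mu(s)\big)\mathbf 1 .$$
Property 2 of the block then gives
$$X_{j+1}+9e(s,s+1)\le X_j/M+2\varepsilon\mu(s).$$
Since $X_1\le\mu(s)$ and $M\ge2$, induction on $j$ shows that the left side is at most $(M^{-j}+4\varepsilon)\mu(s)$. Taking $j=r_i$ and using Lemma 7, we obtain
$$\mu(s+1)\le\tfrac4{27}\big(M^{-r_i}+4\varepsilon\big)\mu(s)\le M^{-r_i}\mu(s)+\varepsilon\mu(s).\tag{2}$$

We now iterate (2) for $i=1,\dots,T$; the last step bounds $\mu(N-1)$. In the error terms we use $M^{-r_i}\le1/2$, and the bound $\mu(s)\le6^{2-s}$ from Lemma 7. This gives
$$\mu(N-1)\le M^{-\sum_ir_i}+\varepsilon\sum_{i=1}^T6^{-(8n-1+i)}\,2^{-(T-i)} .$$
We have $\sum_ir_i\ge T^2/(4n)$, so the first term is at most $\rho$. The remaining sum is at most
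$$6^{1-8n}\,2^{-T-1}=3^{1-8n}\,2^{5-2m}\le4^{-m}.\qquad∎$$

So the payoff at $(N-1,N)$ has almost no effect on expected payoffs. This alone is not enough, because the observer also sees the exact conditional distributions given rare recommendations. The next lemma shows that they do not rule out $G+\tau J$ either.

**Lemma 9.** *For every $0\le\tau\le31$, we have $e\in CE(\tilde G+\tau J)$.*

*Proof.* Adding $\tau J$ can only hurt the constraints in which player 1 is told to play some $s\ne N-1$ and considers deviating to $N-1$. Fix such an $s$ with $\mu(s)>0$, and let
$$q=\frac{e(s,N-2)+e(s,N)}{\mu(s)} .$$
We claim that $q\le0.92$.

- If $3\le s\le N-3$, Lemma 7 gives $q\mu(s)\le\sum_{t>s}\mu(t)\le\mu(s)/5$.
- If $s=1$, it gives $q\mu(1)\le\sum_{t>2}\mu(t)\le\mu(2)/5\le\frac4{15}e(1,2)\le\frac4{15}\mu(1)$.
- If $s=z_1$, apply (1) with $s'=3$. Action $3$ has level $1$, so it pays $10$ against $N-2$ and $N$, and at least $-1$ against everything else. Hence $10q-(1-q)\le9.1$, and $q\le10.1/11<0.92$.

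Conditional on $s$, deviating to $N-1$ in $\tilde G+\tau J$ therefore pays at most $11q-20(1-q)+\varepsilon\le8.57$. Obeying pays at least as much as the safe action does in $\tilde G$, which is at least $9-\varepsilon\ge8.95$. ∎

### 4.4 A lower bound on the diameter of the consistent set

**Theorem 3.** *Let $0<\delta\le1/10$. Take any data set generated from $G$ with $d_\infty(G^1,\dots,G^l|G)\le\delta/2$. Then*
$$G+\tau J\in S_\infty(\delta)\qquad\text{for all }\ 0\le\tau\le\min\{31,\ \delta/(4\rho)\}.$$
*In particular, $\kappa(G)\ge1/(4\rho)$.*

*Proof.* Let $U$ be the game in which player 1 always gets $1$ and player 2 always gets $0$. Set
$$\xi_k=\tau\,e^k(N-1,N),\qquad H^k=G^k+\tau J-\xi_kU.$$
Subtracting a constant does not affect incentives, so $e^k\in CE(H^k)$ by Lemma 9. By the choice of $\xi_k$, both players have the same expected payoff under $e^k$ in $H^k$ as in $G^k$.

By Lemma 8,
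$$0\le\xi_k\le\tau\rho+31\cdot4^{-m}\,\delta/2\le\delta/2 .$$
Hence $\Vert H^k-(G+\tau J)\Vert_\infty\le\Vert G^k-G\Vert_\infty+\xi_k\le\delta$. ∎

*Proof of Theorem 1.* The upper bound is Theorem 2. For the lower bound, take $n=\lfloor m/\log m\rfloor$ and the block of Lemma 4. The game $G$ has integer payoffs in $[-20,11]$ and is identifiable by Lemma 6. For large $m$,
$$\frac{T^2}8=\frac{m^2}2\Big(1-\frac{8n+5}{2m}\Big)^2\ge\frac{m^2}2\Big(1-\frac9{\log m}\Big).$$
Since $1\le n/64\le m$, we have $(n/64)^{9/\log m}\le2^9$. Therefore
$$\frac1\rho=\Big(\frac n{64}\Big)^{T^2/8}\ge\Big(\frac n{2^{15}}\Big)^{m^2/2},\tag{3}$$
and Theorem 3 completes the proof. ∎

Thus, in the worst case, no choice of observations and no estimator improves on the guarantee of [14] by more than a factor $m^{o(m^2)}$. The effect is already visible in small games.

**Example 1.** The matrix $A=\begin{pmatrix}1&-1\\0&1\end{pmatrix}$ is a $(2,3)$-block. Indeed, $x^*=(2,1)$ satisfies property 1, and $x_1+x_2=(Ax)_1+2(Ax)_2$ gives property 2. With $m=30$ we get $T=39$ and $\rho=3^{-1521/8}$, so $\kappa(G)>10^{90}$ and $124\rho<10^{-88}$. For every $\delta\in[10^{-88},10^{-1}]$, Theorem 3 then applies with $\tau=31$. The observer cannot tell whether $(N-1,N)$ gives player 1 the lowest payoff in the game or is a Pareto-dominant strict equilibrium.

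## 5 Extensions

### 5.1 The sum-of-squares distance

Under $d_2$, the natural noise level per observation is $\sqrt{\delta/l}$. It is amplified by the same factor, up to powers of $m$.

**Theorem 4.**

(a) *Let $G$ be the game of Section 4.2. Take any data set with $d_2(G^1,\dots,G^l|G)\le\delta/4$ and $d_\infty(G^1,\dots,G^l|G)\le1/20$. Then $G+\tau J\in S_2(\delta)$ for all*
$$0\le\tau\le\min\Big\{31,\ \frac{\sqrt{\delta/l}}{4m\rho}\Big\}.$$

(b) *Take any identifiable game with integer payoffs in $[-B,B]$, where $B\ge1$, and let $l$ be a multiple of $m^2$. Some unperturbed data set of size $l$ has*
$$D(S_2(\delta))\le10m^4(4B^2m)^{m^2/2}\sqrt{\delta/l}.$$

*Proof.* (a) Define $\xi_k$ and $H^k$ as in Theorem 3, and let $\varepsilon_k=\Vert G^k-G\Vert_\infty$. Then $\sum_k\varepsilon_k^2\le\delta/4$, and Lemma 8 gives $\xi_k\le\tau\rho+31\cdot4^{-m}\varepsilon_k$. The game $U$ has Euclidean norm $m$. By the triangle inequality,
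$$\sqrt{d_2(H^1,\dots,H^l|G+\tau J)}\le\frac{\sqrt\delta}2+m\tau\rho\sqrt l+31m\,4^{-m}\frac{\sqrt\delta}2\le\sqrt\delta .$$

(b) Observe each equilibrium $e^a$ from Theorem 2 exactly $l/m^2$ times, and let $H\in S_2(\delta)$. For each $a$, at least one of these observations is explained by a perturbation of $H$ of Euclidean norm at most $m\sqrt{\delta/l}$. Hence $|e^a\cdot(H_p-G_p)|\le m\sqrt{\delta/l}$ for all $a$ and $p$. It follows that $D(S_2(\delta))\le2m\Vert E^{-1}\Vert_\infty\sqrt{\delta/l}$. ∎

**Remark 2.** Lemma 2 of [14] states the error bound under $d_2$ as $\sqrt{2\Vert E^{-1}\Vert_2\,\delta}$. The norm must stand outside the square root. To see this, observe unperturbed the $m^2$ equilibria that Theorem 2 provides for the game used in Theorem 1. Then $G$ is a perturbation-minimizing explanation, and the stated bound would be at most $m^{(1/4+o(1))m^2}\sqrt\delta$. But for small $\delta$, Theorem 4(a) gives a possible true game at distance $m^{(1/2-o(1))m^2}\sqrt\delta$ from $G$.

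### 5.2 Small probabilities in correlated equilibria

The construction also answers a question that does not involve an observer.

**Corollary 1.** *Fix $B\ge20$, and consider all $m\times m$ games with integer payoffs in $[-B,B]$ and all profiles $a$. The smallest positive value of $\max_{e\in CE(G)}e(a)$ is $m^{-(1/2+o(1))m^2}$. The same holds for the smallest positive coordinate of a vertex of $CE(G)$.*

*Proof.* The maximum is attained at a vertex, and positive coordinates of vertices are at least $1/\Delta$ by Lemma 3. Conversely, take the game used in Theorem 1 and $a=(N-1,N)$. The maximum is positive by Lemmas 2 and 6, and it is at most $\rho$ by Lemma 8 with $\varepsilon=0$. Now apply (3). ∎

An extreme correlated equilibrium can therefore have a denominator with $(\frac12-o(1))m^2\log m$ bits, although the whole game is described by $O(m^2)$ bits. The corresponding figure for optimal strategies of zero-sum games with payoffs in $\{-1,0,1\}$ is $(\frac12+o(1))m\log m$ [6].

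## A Proof of the existence of blocks (Lemma 4)

We use the following theorem of Alon and Vũ [1], also stated as Theorem 16 in [6]: *there are invertible $n\times n$ matrices with entries in $\{-1,1\}$ whose inverse has an entry of absolute value at least $n^{n/2}2^{-(2+o(1))n}$.* For large $n$, this bound exceeds $M=(n/64)^{n/2}$.

Let $A$ be such a matrix, with the large entry in row $a$ of $A^{-1}$. Negating a row of $A$ negates the corresponding column of $A^{-1}$. We may therefore assume that row $a$ of $A^{-1}$ is nonnegative, and its sum is then at least $M$.

Next, negate each column $j$ of $A$ for which $(A^{-1}\mathbf 1)_j<0$. This negates row $j$ of $A^{-1}$, and it does not affect row $a$. Now $x^*=A^{-1}\mathbf 1\ge0$, which is property 1.

For property 2, let $x\ge0$ and $y=\min_i(Ax)_i$. There is nothing to prove if $y\le0$. Otherwise,
$$\sum_jx_j\ge x_a=\sum_i(A^{-1})_{ai}(Ax)_i\ge My.\qquad∎$$

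## B Proof of identifiability (Lemma 6)

The profiles $(z_1,z_2)$ and $(1,2)$ are strict Nash equilibria of $G$. We add the remaining actions one at a time.

For each $s\ge3$, we construct a nonnegative vector $b_s$ of weights on the opponent's actions, with two properties. First, $b_s$ is supported on $z$ and on numbered actions smaller than $s$. Second, $s$ is the unique best reply to $b_s$.

- **$s\in\{N-1,N\}$.** Put weight $1$ on $s-1$. Action $s$ earns $11$, and every other action earns at most $10$.

- **$s=3$.** Put weight $14$ on action $2$ and weight $1$ on $z_2$. Action $3$ earns $139$, the safe action earns $135$, action $1$ earns $134$, and every other action earns at most $14$.

- **$4\le s\le N-2$.** For a small $\gamma>0$, put weight $1$ on $s-1$ and weight $\gamma$ on $z$. Also put weight $\gamma^{j+1}x^*_{\pi(t)}$ on each action $t$ of the opponent whose level $j$ satisfies $1\le j\le\lambda(s-1)-4$.

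  Consider an alternative $s'\ne s$. If $u(s',s-1)\le9$, then $s$ beats $s'$ by at least $1-O(\gamma)$. Otherwise $s'$ is regular, with level $h\le\lambda(s-1)-2$, and Lemma 5 applies. If $h\le2$, the advantage of $s$ is $\gamma+O(\gamma^2)$. If $h\ge3$, it is
  $$\gamma^{h-1}(Ax^*)_{\pi(s')}+O(\gamma^h)=\gamma^{h-1}+O(\gamma^h).$$
  All these advantages are positive when $\gamma$ is small enough.

Fix the vectors $b_s$, and let $\theta>0$. Define weights $\omega$ on profiles as follows. Put weight $1$ on each of $(z_1,z_2)$ and $(1,2)$. For every $s\ge3$ and every $t$, add weight $\theta^sb_s(t)$ to the profile in which $s$ meets $t$.

A vector $b_t$ puts weight on a numbered action $s$ only if $t>s$. Hence, for $s\ge3$,
$$\omega(s,\cdot)=\theta^s\big(b_s+O(\theta)\big).$$
For $s\in\{z_1,z_2,1,2\}$, the vector $\omega(s,\cdot)$ is within $O(\theta)$ of the point mass on the partner of $s$ in its strict equilibrium.

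For small $\theta$, every action $s$ is therefore the unique best reply to $\omega(s,\cdot)$. After normalization, $\omega$ is a correlated equilibrium in which all incentive constraints between distinct actions are strict. By Lemma 2, $G$ is identifiable. ∎
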